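# Approximately Solving Resource Allocation Problems over Unknown Convex Packing Regions Using a Nearly Linear Number of One-Bit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—A shared system often reports that an allocation does not fit without revealing which limit was exceeded. We study the stochastic nonlinear knapsack problem of Granmo and Oommen when its single known capacity is replaced by an unknown *packing region*: a compact, convex, downward closed set of mixes of $n$ materials. The region can be examined only through exact one-bit tests of trial mixes. We first show that logarithmically many tests can select one material whose reduction, in expectation, does the work of a projection onto the region. We then build a decentralized team of automata that allocates only feasible mixes. Over $T$ steps, with one access per step and any sequence of nonincreasing unit-value functions fixed in advance, its expected regret is $O(\sqrt{nT\log(eT/\rho)})$, where $(\rho,\ldots,\rho)$ is feasible. Up to the logarithmic factor, this is optimal even for centralized learners facing one known capacity. A variant tracks a changing optimum. Finally, the method maximizes any continuous, nonnegative, nondecreasing concave function over a packing region to relative error $\varepsilon$, with constant success probability, using $O(n\varepsilon^{-2}\log^2(n/\varepsilon))$ membership and evaluation queries once the axes have been scaled. For fixed $\varepsilon$, the best earlier bound known to us is nearly quadratic in $n$, and linearly many queries are necessary.

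**Index Terms**—Nonlinear knapsack problems, learning automata, resource allocation, membership oracles, packing and covering.

## 1 Introduction

### 1.1 Motivation

Those who share a resource seldom know how much they will gain from it, and they often do not know its limits either. The usual models of learning an allocation treat the first uncertainty and assume the second away. We consider a model containing both:

> *Each of $n$ activities is run by an agent that chooses how intensively to pursue it. An agent sees whether its own attempts succeed, and success becomes less likely as its intensity grows. The activities draw on common resources, but nobody knows what these are or how much of them an activity uses. The agents may submit proposed intensities, and all of them then hear whether the proposals fit together. Can they learn the best joint allocation, and how many such answers do they need?*

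**Example 1—Monitoring under Hidden Limits.** A crawler's polling rates are restricted by its bandwidth, by the network links that it uses, and by the tolerance of each host. One page may load many of these resources, in unequal amounts. An admission controller accepts or rejects a proposed vector of rates.

**Example 2—Planning with a Simulator.** A planner knows the value of every allocation, but can check feasibility only by running an expensive program. With tens of thousands of activities, it matters greatly whether the number of runs is about $n$ or about $n^2$.

### 1.2 Formal Problem Formulation

We write $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$th unit vector. Inequalities, logarithms, and exponentials of vectors are coordinatewise.

**The stochastic NEFK problem.** In the Stochastic Nonlinear Equality Fractional Knapsack (NEFK) problem [10], [11], material $i$ has an unknown nonincreasing unit-value function $p_i:[0,1]\to[0,1]$. Accessing it while its amount is $x_i$ yields a success with probability $p_i(x_i)$. The task is to maximize

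$$F(x)=\sum_{i=1}^n\int_0^{x_i}p_i(r)\,dr$$

subject to $x\ge0$ and $\sum_i x_i=1$. Since $F$ is nondecreasing, replacing the equality by $\sum_i x_i\le1$ leaves the optimal value unchanged.

**Packing regions and tests.** A *packing region* is a compact convex set $P\subset\mathbb R_+^n$ such that $0\le y\le x\in P$ implies $y\in P$. Unless stated otherwise, we assume that

$$\rho\mathbf 1\in P\subseteq[0,1]^n\qquad\text{for some }\rho>0. \tag{1}$$

A *test* of a real vector $y$, called a trial mix, returns one exact bit saying whether $y\in P$. Trial mixes may be infeasible, and they produce no accesses. The region may have any number of constraints, or a curved boundary.

**The stochastic knapsack problem with an unknown region.** In the online problem, amounts are measured so that $\sum_i x_i\le1$ on $P$. At step $t$, the learner may perform tests and must then choose a mix $x_t\in P$. A scheduler accesses material $i$ with probability $x_{t,i}$, and is idle with the remaining probability. The access succeeds with probability $p_{t,i}(x_{t,i})$.

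The nonincreasing functions $p_{t,i}:[0,1]\to[0,1]$ are fixed in advance and may vary arbitrarily with $t$. They define objectives $F_t$ as above. The *regret* is

$$\mathrm{OPT}-\mathbb E\sum_{t=1}^TF_t(x_t),\qquad \mathrm{OPT}=\max_{u\in P}\sum_{t=1}^TF_t(u)\le T.$$

A scheme is *decentralized* if each material has an automaton that chooses its own coordinate of every mix and trial mix. That automaton knows its index and the scheme's parameters. It observes only its own accesses and the public test results.

Throughout, $0<\varepsilon\le1/4$ is an accuracy parameter, and

$$L=1+\ln\frac1{\varepsilon\rho},\qquad K=\ln\frac{nL}{\varepsilon}.$$

### 1.3 State of the Art

The Learning Automata Knapsack Game (LAKG) of Granmo, Oommen, Myrer, and Olsen [11] assigns an automaton to each material and coordinates the team by announcing whether the knapsack is full. Its support is empirical. To obtain better scaling, Granmo and Oommen [10] introduced the Hierarchy of Twofold Resource Allocation Automata (H-TRAA), which divides a known capacity along a binary tree. Their analysis is asymptotic. Continuous and two-timescale automata were later developed in [19], [20].

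Finite-time guarantees are available in related models. Fontaine, Mannor, and Perchet [6] treat centralized allocation on a simplex with noisy gradients, and Hou [12] treats trees of bandit learners. With constant unit values, the single-capacity problem is a multiarmed bandit, whose minimax regret is $\Theta(\sqrt{nT})$ [1], [2]. In all these works the feasible set has a known form. Congestion control likewise uses binary feedback about a single resource [4], [18], or individual loss rates in a network [9].

For a general convex set given by tests, Lee, Sidford, and Vempala [14] optimize with $\tilde O(n^2)$ queries, where $\tilde O$ hides logarithmic factors. They use $\tilde O(n)$ tests to construct each separating hyperplane. Mhammedi [15] obtains online guarantees with few tests per round. His learner is centralized and sees whole gradients, and its regret depends polynomially on the ratio of the outer and inner radii of the set. Two-point gradient methods [5] have a linear dimension factor, but need a known domain and depend polynomially on its radius and the Lipschitz constant.

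Packing and covering algorithms avoid such geometric factors by seeking a relative error [8], [13], [21]. They use an explicit matrix, or an oracle that returns an entire row or column. We know of no earlier method that solves all convex packing problems to a fixed small relative error with a nearly linear number of tests.

### 1.4 Contributions of This Paper

Under the assumptions of Section 1.2, we obtain the following results:

1. A *pivot search* uses logarithmically many public bits to select a material according to its share of the violated constraint, after a slight smoothing (Theorem 1).
2. The decentralized *Pivotal Knapsack Game* (PKG) has regret $O(\sqrt{nT\ln(eT/\rho)})$ on every packing region. A fixed average regret can be attained with an expected number of tests that is nearly linear in $n$ and independent of the horizon (Theorem 2).
3. Given $S$, a variant has regret $O(\sqrt{nST\ln(eT/\rho)})$ against allocations that change at most $S-1$ times (Theorem 3). Both regret bounds are minimax optimal up to the logarithmic factor (Proposition 1).
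4. Convex packing and covering problems given only by tests can be solved to relative error $O(\varepsilon)$ with $O(nLK/\varepsilon^2)$ queries and constant success probability (Theorem 4 and Corollary 1). The dependence on $n$ is optimal up to logarithms (Proposition 2).

Ignoring logarithms, the last result improves on [14] when $\varepsilon\gg n^{-1/2}$. The method of [14] remains preferable at higher accuracy and does not need monotonicity.

### 1.5 Paper Organization

Section 2 presents the pivot search and the PKG, each followed by its analysis. Section 3 treats a changing optimum. Section 4 treats packing and covering with membership queries, and Section 5 concludes.

## 2 The Pivotal Knapsack Game (PKG)

### 2.1 Overview of the PKG Solution

Suppose that the only constraint is $\sum_i a_ix_i\le1$, with unknown $a_i>0$. At an interior optimum, the ratios $p_i(x_i)/a_i$ are equal. The scheme must therefore respond to the coefficients $a_i$, although it is never told them.

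Let every success increase the amount of the successful material. Increases of material $i$ then occur at rate $x_ip_i(x_i)$. If overflows are corrected by decreasing material $i$ with probability proportional to $a_ix_i$, the two rates balance exactly when these ratios agree. It thus suffices to *sample* from the shares $a_ix_i$, which is far cheaper than estimating all of them.

To draw the sample, we let the materials grow in turn by tiny factors and find the one that tips the knapsack over. Bisection locates it quickly. A random perturbation makes the same procedure work at the corners of an arbitrary region.

Several ingredients have precedents. The pivot recalls the pivotal voter of Shapley and Shubik [17]. Perturbing a point before taking finite differences is used in [14], and sampling a coordinate of a nonnegative vector by halving is used in [3]. Multiplicative increases and decreases appear in [9], and our potential is the divergence of the logarithmic barrier used for bandits in [7]. The new step is Theorem 1, together with the observation that its inequality is all that this potential requires of a projection.

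### 2.2 Details of the Pivot Search

#### 2.2.1 Design of the Pivot Search

Call $\gamma:(0,\infty)^n\to(0,\infty)$ a *scale* if it is nondecreasing and $\gamma(tx)=t\gamma(x)$ for all $t>0$. The gauge of a packing region,

$$\gamma_P(x)=\inf\{t>0:x/t\in P\},$$

is a convex scale, and $x\in P$ if and only if $\gamma_P(x)\le1$. A test thus compares $\gamma_P$ with 1.

Given such a comparison test for a scale $\gamma$, and a vector $x>0$, put

$$\sigma=\varepsilon/3,\qquad h=\sigma^2/(2n).$$

**Perturbation.** Each automaton $i$ independently draws a fresh $\theta_i$, uniform on $[0,\sigma]$.

**Staircase.** For every integer $j$, define the trial mix

$$y^{(j)}_i=x_i\exp\left(\theta_i+h\left\lfloor\frac{j+n-i}{n}\right\rfloor\right). \tag{2}$$

Passing from $j-1$ to $j$ multiplies one coordinate by $e^h$, namely the coordinate congruent to $j$ modulo $n$. Hence $\gamma(y^{(j)})$ is nondecreasing in $j$, with limits $0$ and $\infty$.

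**Bisection.** Test $j=0$. Find the least $j^*$ with $\gamma(y^{(j^*)})>1$ by doubling the distance from 0 in the appropriate direction and then halving. The *pivot* is the index $k\in\{1,\ldots,n\}$ congruent to $j^*$ modulo $n$.

The next value of $j$ depends only on the public bits. Each automaton can therefore compute its own coordinate in (2), and knows at the end whether it is the pivot.

#### 2.2.2 Analysis of the Pivot Search

**Theorem 1.** *The pivot search uses $O\big(\log(n(2+|\ln\gamma(x)|)/\varepsilon)\big)$ tests. For every $u>0$, its pivot $k$ satisfies*

$$\mathbb E\,\frac{u_k}{x_k}\le e^{\varepsilon}\,\frac{\gamma(u)}{\gamma(x)}\qquad\text{if }\gamma\text{ is convex}, \tag{3}$$

$$\mathbb E\,\frac{u_k}{x_k}\ge e^{-\varepsilon}\,\frac{\gamma(u)}{\gamma(x)}\qquad\text{if }\gamma\text{ is concave}. \tag{4}$$

**Proof.** We first bound the probability of each pivot by integrals of a partial derivative. We then apply convexity or concavity under the integral.

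Let $G(z)=\ln\gamma(e^z)$ and $\xi=\ln x$. The function $G$ is nondecreasing and satisfies

$$G(z+t\mathbf 1)=G(z)+t. \tag{5}$$

It is therefore 1-Lipschitz in the maximum norm. In particular, it is absolutely continuous on lines and differentiable almost everywhere, with nonnegative partial derivatives. By (5), its level sets have measure zero, so the answer of a test when $\gamma=1$ is immaterial.

Every $n$ stairs increase $G$ by exactly $h$. Thus $|j^*|\le n(|\ln\gamma(x)|+\sigma)/h+n$. Doubling and halving take $O(\log(2+|j^*|))$ tests, which proves the first claim.

Let $A_i$ be the set of starting points $z=\ln y^{(0)}$ whose staircase has pivot $i$. Put $b_i=h(e_1+\cdots+e_i)$, with $b_0=0$. Then $z\in A_i$ if and only if, for some integer $m$,

$$G(z+b_{i-1})+mh\le0<G(z+b_i)+mh.$$

There is at most one such $m$. As $t$ ranges over $[0,h)$ and $m$ over the integers, $t+mh$ covers the real line once. Consequently, by (5),

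$$\int_0^h\mathbb I\{z+t\mathbf 1\in A_i\}\,dt
=G(z+b_i)-G(z+b_{i-1})
=\int_0^h\partial_iG(z+b_{i-1}+te_i)\,dt. \tag{6}$$

Write $C(a,b)=\xi+[a,b]^n$. The starting point is uniform on $C(0,\sigma)$, so

$$\sigma^n\Pr(k=i)=\operatorname{vol}\big(A_i\cap C(0,\sigma)\big).$$

For each $t\in[0,h]$, we have

$$C(0,\sigma-h)+t\mathbf 1\ \subseteq\ C(0,\sigma)\ \subseteq\ C(-h,\sigma)+t\mathbf 1.$$

Moreover, $b_{i-1}+te_i\in[0,h]^n$. Translating $C(0,\sigma-h)$ by this vector gives a superset of $C(h,\sigma-h)$, and translating $C(-h,\sigma)$ gives a subset of $C(-h,\sigma+h)$.

Now integrate (6) over $z\in C(0,\sigma-h)$, and separately over $z\in C(-h,\sigma)$. Exchanging the order of integration and dividing by $h$ yields

$$\int_{C(h,\sigma-h)}\partial_iG\ \le\ \sigma^n\Pr(k=i)\ \le\ \int_{C(-h,\sigma+h)}\partial_iG. \tag{7}$$

At a point $z$ of differentiability, with $y=e^z$, the chain rule gives

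$$\sum_i\frac{u_i}{x_i}\,\partial_iG(z)=\frac1{\gamma(y)}\sum_i\frac{y_i}{x_i}\,u_i\,\partial_i\gamma(y). \tag{8}$$

Homogeneity also gives $\langle\nabla\gamma(y),y\rangle=\gamma(y)$.

*Convex case.* The tangent inequality becomes $\langle\nabla\gamma(y),u\rangle\le\gamma(u)$. On $C(-h,\sigma+h)$, we have $y_i/x_i\le e^{\sigma+h}$ and $\gamma(y)\ge e^{-h}\gamma(x)$. By (7) and (8),

$$\mathbb E\,\frac{u_k}{x_k}\le\left(1+\frac{2h}\sigma\right)^ne^{\sigma+2h}\,\frac{\gamma(u)}{\gamma(x)}
\le e^{3\sigma}\,\frac{\gamma(u)}{\gamma(x)},$$

because $2nh/\sigma=\sigma$ and $2h\le\sigma$.

*Concave case.* Here $\langle\nabla\gamma(y),u\rangle\ge\gamma(u)$. On $C(h,\sigma-h)$, we have $y_i/x_i\ge1$ and $\gamma(y)\le e^\sigma\gamma(x)$. Hence

$$\mathbb E\,\frac{u_k}{x_k}\ge\left(1-\frac{2h}\sigma\right)^ne^{-\sigma}\,\frac{\gamma(u)}{\gamma(x)}
\ge(1-\sigma)e^{-\sigma}\,\frac{\gamma(u)}{\gamma(x)}
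\ge e^{-3\sigma}\,\frac{\gamma(u)}{\gamma(x)}.$$

Since $3\sigma=\varepsilon$, the theorem follows. □

For a packing region, (3) gives the form that we shall use most often:

$$x\notin P,\quad u\in P\qquad\Longrightarrow\qquad\mathbb E[u_k/x_k]\le e^\varepsilon. \tag{9}$$

If $u$ has zero coordinates, apply (3) to $(1-t)u+t\rho\mathbf 1$ and let $t\downarrow0$.

### 2.3 Details of the PKG Solution

#### 2.3.1 Design of the PKG Solution

**Automata.** Automaton $i$ holds an integer $s_i$, initially zero, and requests $x_i=e^{\varepsilon s_i}$. A *raise* of material $i$ adds one to $s_i$. A *cut*, permitted only when $x\notin P$, runs the pivot search for $\gamma_P$ at $x$ and subtracts one from the pivot's counter.

**Repair.** Test $x$. While it does not fit, make a cut and test again.

**Interaction with the environment.** Fix $\nu\in(0,1]$ and begin with a repair. At each step, allocate the current mix. If the access is a success, the accessed material is raised with probability $\nu$. Every raise is followed by a repair.

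The basic game has $\nu=1$. Smaller values save tests.

#### 2.3.2 Analysis of the PKG Solution

For $v>0$, define the nonnegative potential

$$\Phi_v(x)=\sum_i\left(\ln\frac{x_i}{v_i}+\frac{v_i}{x_i}-1\right).$$

The next lemma does not depend on how raises are selected, so we can reuse it in later sections.

**Lemma 1.** *Consider any procedure that starts at $\mathbf 1$ and moves only by raises and cuts. Fix $u\in P$, and put $\bar u=(1-\varepsilon)u+\varepsilon\rho\mathbf 1$ and $\Phi=\Phi_v$ with $v=e^{-2\varepsilon}\bar u$. Then:*

1. *$\Phi(\mathbf 1)\le nL$.*
2. *A raise of material $i$ at $x$ changes $\Phi$ by at most $\varepsilon(1-e^{-3\varepsilon}\bar u_i/x_i)$.*
3. *Given the past, a cut does not increase $\Phi$ in expectation.*
4. *The total numbers of cuts and raises satisfy $\mathbb E N_{\rm cut}\le2\,\mathbb E N_{\rm raise}+2nL/\varepsilon$.*

**Proof.** Since $e^{-2\varepsilon}\varepsilon\rho\le v_i\le1$, each term of $\Phi(\mathbf 1)$ is at most $\ln(1/v_i)\le L$.

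A raise changes $\Phi$ by $\varepsilon-(1-e^{-\varepsilon})v_i/x_i$. Part 2 follows from $1-e^{-\varepsilon}\ge\varepsilon e^{-\varepsilon}$.

A cut with pivot $k$ changes $\Phi$ by $-\varepsilon+(e^\varepsilon-1)v_k/x_k$. We have $\bar u\in P$ and $e^\varepsilon-1\le\varepsilon e^\varepsilon$. By (9), the expected change is at most

$$-\varepsilon+\varepsilon e^{\varepsilon}\cdot e^{-2\varepsilon}\cdot e^{\varepsilon}=0.$$

For part 4, use $v'=\frac12e^{-2\varepsilon}\rho\mathbf 1$ instead. Again $\Phi_{v'}(\mathbf 1)\le nL$. A raise adds at most $\varepsilon$ to $\Phi_{v'}$, and the preceding calculation shows that a cut removes at least $\varepsilon/2$ in expectation. Counting only the first $m$ moves, nonnegativity gives

$$0\le nL+\varepsilon\,\mathbb E N^{(m)}_{\rm raise}-\frac\varepsilon2\,\mathbb E N^{(m)}_{\rm cut}.$$

Let $m\to\infty$ and apply monotone convergence. □

**Theorem 2.** *In the online problem of Section 1.2, every repair of the PKG ends almost surely, every allocated mix belongs to $P$, and*

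$$\mathbb E\sum_{t=1}^TF_t(x_t)\ \ge\ (1-4\varepsilon)\,\mathrm{OPT}-\frac{nL}{\nu\varepsilon}. \tag{10}$$

*The expected number of tests is $O\big(K(\nu T+nL/\varepsilon)\big)$.*

**Proof.** The expected number of raises is at most $\nu T$. By Lemma 1, the expected number of cuts is at most $2\nu T+2nL/\varepsilon$. Thus all repairs end almost surely, and they end at feasible mixes.

At a cut, $1<\gamma_P(x)\le\max\{1/\rho,e^\varepsilon\}$, so $|\ln\gamma_P(x)|\le L$. Each cut therefore costs $O(K)$ tests. This proves the bound on tests.

Let $u$ attain $\mathrm{OPT}$, take $\Phi$ from Lemma 1, and put $g_{t,i}=p_{t,i}(x_{t,i})$. During a repair, $\Phi$ is a nonnegative supermartingale. By Fatou's lemma, a complete repair does not increase its expectation. In particular, $\mathbb E\Phi(x_1)\le nL$.

Given the past, material $i$ is raised at step $t$ with probability $\nu x_{t,i}g_{t,i}$. Part 2 of the lemma gives

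$$\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)+\nu\varepsilon\,\mathbb E\langle g_t,\,x_t-e^{-3\varepsilon}\bar u\rangle.$$

Summing and using $\Phi\ge0$, we obtain

$$\mathbb E\sum_t\langle g_t,\,e^{-3\varepsilon}\bar u-x_t\rangle\le\frac{nL}{\nu\varepsilon}. \tag{11}$$

Since each $p_{t,i}$ is nonincreasing,

$$F_t(y)-F_t(x_t)\le\langle g_t,y-x_t\rangle\qquad\text{for all }y\in[0,1]^n. \tag{12}$$

Finally, $F_t$ is concave and nondecreasing with $F_t(0)=0$, so

$$F_t(e^{-3\varepsilon}\bar u)\ge e^{-3\varepsilon}(1-\varepsilon)F_t(u)\ge(1-4\varepsilon)F_t(u).$$

Combining this with (11) and (12) proves (10). □

**Remarks.** We record three consequences. Put $\Lambda=\ln(eT/\rho)$.

1. Take $\nu=1$ and $\varepsilon=\min\{1/4,\sqrt{n\Lambda/T}\}$. The regret is then at most $5\sqrt{nT\Lambda}$. Indeed, if the second term attains the minimum, then $L\le\Lambda$. Otherwise the stated bound exceeds $T$.
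2. If $T\ge nL/\varepsilon^2$, take $\nu=nL/(\varepsilon^2T)$. The regret is at most $5\varepsilon T$, while the expected number of tests over the entire run is $O(nLK/\varepsilon^2)$.
3. Separability was used only to obtain (12). Inequality (10) also holds for nonnegative, nondecreasing concave objectives whose supergradients are the vectors of success probabilities.

## 3 Further Results I: Dynamic Environments

### 3.1 Problem Specification

Theorem 2 allows the environment to change, but compares the team with one fixed mix. We now use the stronger benchmark

$$\mathrm{OPT}_S=\max\sum_{t=1}^TF_t(u_t),$$

where $u_1,\ldots,u_T\in P$ may change at most $S-1$ times. Multiplicative steps are poorly suited to this benchmark, since a neglected material recovers slowly. We therefore give each material equal steps of a size suited to the region, and learn these sizes through tests.

### 3.2 The Tracking PKG Solution

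**Calibration.** Use raises and cuts with parameter $\varepsilon_0=1/4$. Put $L_0=1+\ln(4/\rho)$ and $m=\lceil4L_0\rceil$. Start at $\mathbf 1$ and repair. For $r=1,\ldots,m$, record the current mix as $x^{(r)}$, raise every material once, and repair. Set

$$w=\frac12\left(\rho\mathbf 1+\frac1m\sum_{r=1}^mx^{(r)}\right),\qquad\delta=\varepsilon w.$$

Each automaton can compute its own coordinate. By convexity, $w\in P$.

**Allocation.** Reset the counters to zero, and let automaton $i$ request

$$x_i=\delta_i(s_i+1),\qquad s_i\in\{0,1,2,\ldots\}.$$

A success adds one to the counter of the accessed material and is followed by the repair below. The resulting birth and death process resembles Moran's population model [16].

**Repair.** Put $y=x-\delta$ and $P'=\{y\ge0:y+\delta\in P\}$. While $x\notin P$, run the pivot search for $P'$ at $y$ and subtract one from the pivot's counter. Coordinates with $y_i=0$ stay at zero throughout the search. A test for $P'$ is simply a test for $P$ after adding $\delta$.

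### 3.3 Analysis of the Tracking PKG Solution

**Lemma 2.** *For every fixed $u\in P$, calibration gives $\mathbb E\sum_i u_i/w_i\le12n$. It uses $O(nLK)$ tests in expectation.*

**Proof.** Apply Lemma 1 with $\varepsilon_0$. Summing the potential changes over the $m$ rounds gives

$$e^{-3/4}\sum_{r=1}^m\mathbb E\sum_i\frac{\bar u_i}{x_i^{(r)}}\le nm+4nL_0\le2nm.$$

Since $\bar u\ge3u/4$, the average over $r$ of $\mathbb E\sum_i u_i/x_i^{(r)}$ is at most $\frac83e^{3/4}n\le6n$. Convexity of the reciprocal gives $1/w_i\le(2/m)\sum_r1/x_i^{(r)}$, which proves the first claim.

There are $nm$ raises and, by Lemma 1, $O(nL_0)$ cuts in expectation. Each cut costs $O(K)$ tests, and $L_0\le L$. □

**Theorem 3.** *In the online problem of Section 1.2, the tracking PKG allocates only mixes in $P$ and satisfies, for every $S\ge1$,*

$$\mathbb E\sum_{t=1}^TF_t(x_t)\ \ge\ (1-2\varepsilon)\,\mathrm{OPT}_S-\frac{24SnL}{\varepsilon}.$$

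*It uses $O(K(T+nL))$ tests in expectation. With $\varepsilon=\min\{1/4,\sqrt{nS\Lambda/T}\}$, its regret against $\mathrm{OPT}_S$ is at most $26\sqrt{nST\Lambda}$.*

**Proof.** Condition on $w$. The set $P'$ is a packing region containing $(1-\varepsilon)P$, because $(1-\varepsilon)u+\varepsilon w\in P$ whenever $u\in P$.

Suppose that $x\notin P$, and let $J=\{i:s_i>0\}$. This set is nonempty because $\delta\in P$. Setting the coordinates outside $J$ to zero and then applying $\gamma_{P'}$ defines a convex scale. Our search is the pivot search for this scale, with arbitrary positive values in the ignored coordinates. These coordinates are never pivots. Since $P'$ is downward closed, the argument for (9) gives

$$\mathbb E\,\frac{u'_k}{\delta_ks_k}\le e^\varepsilon\qquad\text{for all }u'\in P'. \tag{13}$$

The counters stay nonnegative, so there are at most $T$ decreases in all. During a repair, $y\le\mathbf 1$, and so $1<\gamma_{P'}(y)\le2/\rho$. Each search thus costs $O(K)$ tests. Together with Lemma 2, this proves termination and the bound on tests.

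Fix $u\in P$ and put $v=e^{-\varepsilon}(1-\varepsilon)u$. With $H_0=0$ and $H_j=1+\frac12+\cdots+\frac1j$, define

$$\Psi(s)=\|s\|_1-\sum_i\frac{v_i}{\delta_i}H_{s_i}.$$

Decreasing $s_k$ changes $\Psi$ by $-1+v_k/(\delta_ks_k)$, whose expectation is nonpositive by (13). Increasing $s_i$ changes it by $1-v_i/x_i$, and occurs at step $t$ with probability $x_{t,i}g_{t,i}$. The expected change over step $t$ is therefore at most $\langle g_t,x_t-v\rangle$.

At a feasible mix, $s_i\le1/\delta_i\le2/(\varepsilon\rho)$, and hence $0\le H_{s_i}\le2L$. Sum over an interval $a\le t\le b$, remove the conditioning, and use Lemma 2. Writing $s(t)$ for the counters at step $t$, we obtain

$$\mathbb E\sum_{t=a}^b\langle g_t,v-x_t\rangle
\le\mathbb E\|s(a)\|_1-\mathbb E\|s(b+1)\|_1+\frac{24nL}{\varepsilon}. \tag{14}$$

A sequence attaining $\mathrm{OPT}_S$ is deterministic and is constant on each of at most $S$ intervals. Apply (14) on each of them. The counter terms telescope to a nonpositive quantity, since $s(1)=0$. The main inequality now follows from (12) and $F_t(v)\ge(1-2\varepsilon)F_t(u)$. The last claim follows as in Remark 1. □

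**Proposition 1.** *There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $T\ge nS$, every learner has regret at least $c\sqrt{nST}$ against $\mathrm{OPT}_S$ in some environment. This holds even if the learner is centralized and knows that $P=\{x\ge0:\sum_i x_i\le1\}$.*

**Proof.** We use the bandit lower bound of [2, Theorem 5.1 and its proof]. For $m\ge n\ge2$, there is a distribution over $n$-armed Bernoulli bandits under which every algorithm's expected reward in $m$ steps falls short of $m$ times the best mean by at least $c_0\sqrt{nm}$. Here $c_0>0$ is absolute.

With constant unit-value functions, our learner is such an algorithm. An idle step can be replaced, without loss, by an access whose outcome is ignored. Draw independent instances for $S$ blocks of length $\lfloor T/S\rfloor$, and extend the last instance to time $T$. The expected regret is at least $c_0S\sqrt{n\lfloor T/S\rfloor}\ge c_0\sqrt{nST/2}$. □

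Thus, when $1/\rho$ is polynomial in $n$ and $T$, decentralization and ignorance of the region together increase the worst-case regret by at most a factor $O(\sqrt{\log(nT)})$.

## 4 Further Results II: Convex Packing and Covering

### 4.1 Problem Specification

We now remove the random accesses and count only queries. The region $P$ need satisfy only (1).

A *covering region* is a closed convex set $Q\subseteq\mathbb R_+^n$ such that $y\ge x\in Q$ implies $y\in Q$. Given tests for $P$ and $Q$, we seek a point of $P$ that lies in $Q$ after a slight enlargement. This includes mixed packing and covering linear programs with hidden constraints. It also includes requirements of the form $\sum_i c_i/x_i\le\tau$, with $c_i>0$, which arise in sample-size determination [10].

If $\mathbf 1\in Q$ and $0\notin Q$, then

$$\gamma_Q(x)=\sup\{t>0:x/t\in Q\}$$

is a scale, and a vector $x>0$ belongs to $Q$ if and only if $\gamma_Q(x)\ge1$. This scale is concave, because $x/a\in Q$ and $y/b\in Q$ imply $(x+y)/(a+b)\in Q$.

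### 4.2 The Pivotal Solution

If $0\in Q$, return $0$. If $\mathbf 1\notin Q$, report failure, since then $P\cap Q$ is empty. Otherwise, put $Q'=e^{-7\varepsilon}Q$ and $M=\lceil8nL/\varepsilon^2\rceil$. Start at $x=\mathbf 1$ and repeat:

1. If $x\notin P$, make a cut.
2. Otherwise, if $x\notin Q'$, run the pivot search for $\gamma_{Q'}$ and raise the pivot.
3. Otherwise, return $x$.

Report failure if more than $M$ moves would be needed.

### 4.3 Analysis of the Pivotal Solution

**Theorem 4.** *Let $P$ be a packing region satisfying (1), and let $Q$ be a covering region. The pivotal solution uses $O(nLK/\varepsilon^2)$ tests. Any point that it returns satisfies $x\in P$ and $e^{7\varepsilon}x\in Q$. If $P\cap Q\ne\emptyset$, it returns a point with probability at least $1/2$.*

**Proof.** A returned point has the stated properties by construction.

During the run, $e^{-\varepsilon M}\mathbf 1\le x\le e^{\varepsilon M}\mathbf 1$. At a cut we therefore have $0<\ln\gamma_P(x)\le\varepsilon M+\ln(1/\rho)$. At a raise we have $-\varepsilon M\le\ln\gamma_{Q'}(x)<0$, since $\mathbf 1\in Q'$. By Theorem 1, every move costs $O(K)$ tests.

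Now fix $u\in P\cap Q$, take $\bar u$ and $\Phi$ from Lemma 1, and consider the procedure without the limit on moves. Since $\bar u\ge(1-\varepsilon)u$,

$$\gamma_{Q'}(\bar u)\ge e^{7\varepsilon}(1-\varepsilon)\ge e^{5\varepsilon}.$$

At a raise, $\gamma_{Q'}(x)<1$, so (4) gives $\mathbb E[\bar u_k/x_k]\ge e^{4\varepsilon}$. By part 2 of Lemma 1, the expected change in $\Phi$ is at most

$$\varepsilon(1-e^{\varepsilon})\le-\varepsilon^2. \tag{15}$$

Cuts do not increase $\Phi$ in expectation. Since $\Phi\ge0$ and $\Phi(\mathbf 1)\le nL$, truncating the run and passing to the limit as in Lemma 1 gives $\mathbb E N_{\rm raise}\le nL/\varepsilon^2$.

By part 4 of that lemma, the expected number of moves is at most

$$\frac{3nL}{\varepsilon^2}+\frac{2nL}{\varepsilon}\le\frac{4nL}{\varepsilon^2}\le\frac M2.$$

Markov's inequality completes the proof. □

**Corollary 1.** *Let $P$ be a packing region satisfying (1), and let $F:\mathbb R_+^n\to[0,\infty)$ be continuous, nondecreasing, and concave. With $O(nLK/\varepsilon^2)$ tests of $P$ and evaluations of $F$, one can find, with probability at least $1/2$, a point $x\in P$ such that*

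$$F(x)\ge e^{-8\varepsilon}\max_{u\in P}F(u).$$

**Proof.** Let $u$ be a maximizer and $F^*=F(u)$. Concavity and $F(0)\ge0$ imply $F(ty)\ge tF(y)$ for $0\le t\le1$. Hence $\rho F(\mathbf 1)\le F^*\le F(\mathbf 1)$, and we may assume that $F(\mathbf 1)>0$.

Run the loop of Section 4.2 with $Q=\{F\ge\tau\}$, starting from $\tau=\rho F(\mathbf 1)$. Whenever it would return $x$, record $x$, multiply $\tau$ by $e^\varepsilon$, and continue from the same point. Stop when $\tau>F(\mathbf 1)$ or when more than $M$ moves would be needed. Return the last recorded point.

A raise occurs only when $x\notin Q'$, which implies $0\notin Q$. Also $\mathbf 1\in Q$ throughout. Thus each search is well defined and costs $O(K)$ queries. The threshold changes only $O(L/\varepsilon)$ times.

As long as $\tau\le F^*$, the same point $u$ belongs to $P\cap Q$, so (15) holds for the same potential. The proof of Theorem 4 therefore shows that, with probability at least $1/2$, the threshold exceeds $F^*$ within $M$ moves. In that event the last recorded point satisfies $F(e^{7\varepsilon}x)\ge e^{-\varepsilon}F^*$, and so $F(x)\ge e^{-8\varepsilon}F^*$. □

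Independent repetition reduces the failure probability to $\beta$ at a cost factor $O(\log(1/\beta))$.

### 4.4 Scalability

In these offline problems, the dependence on $\rho$ can be removed almost entirely. Suppose we know only that $B^{-1}\mathbf 1\in P\subseteq[0,B]^n$ for some $B\ge4$. Bisection over powers of two finds each axis length $\max\{t:te_i\in P\}$ within a factor of two, using $O(\log\log B)$ tests.

After rescaling the coordinates, $P$ lies in $[0,1]^n$ and contains every $e_i/2$. By convexity, it contains $\mathbf 1/(2n)$. Rescaling preserves the assumptions on $Q$ and $F$, as well as the guarantees. The total number of queries in Theorem 4 and Corollary 1 is consequently

$$O\left(\frac n{\varepsilon^2}\log^2\frac n\varepsilon+n\log\log B\right). \tag{16}$$

The factor $n$ in (16) is necessary.

**Proposition 2.** *Suppose that an algorithm makes at most $q$ tests. If, for every packing region satisfying (1) with $\rho=1/2$, it finds with probability at least $1/2$ a feasible point attaining $19/20$ of the maximum of $\sum_i x_i$, then $q\ge n/2-1$.*

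**Proof.** Let $P=\prod_i[0,a_i]$, where $a$ is uniform on $\{1/2,1\}^n$. If $x$ is a correct output, then $a_i=1$ wherever $x_i>1/2$. Also $\sum_i(a_i-x_i)\le n/20$, so at most $n/10$ other indices have $a_i=1$. A given output is thus correct for at most $\sum_{j\le n/10}\binom nj\le2^{n/2}$ choices of $a$.

For any fixed value of its random seed, the algorithm has at most $2^q$ outputs. Its success probability is therefore at most $2^{q-n/2}$. □

## 5 Conclusions and Further Work

We have shown that the signal used by the knapsack game, one bit saying whether a mix fits, is sufficient for every convex packing region. A decentralized team can learn unknown returns over such a region, allocate only feasible mixes, and come within a logarithmic factor of the minimax regret for a single known capacity. The same mechanism solves convex packing and covering problems to any fixed relative error with a nearly linear number of membership queries.

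Three questions remain. First, our regret bounds exceed the lower bounds by the square root of a logarithm. Second, Proposition 2 establishes the dependence on $n$ in (16), but not the factor $\varepsilon^{-2}$. Third, our tests are exact and concern real-valued trial mixes. Noisy or delayed answers, and answers available only for the mix actually in use, require a separate analysis.
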